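# Degrees of freedom as effective width: Sharp iteration complexity of transportation map estimation by infinite dimensional Langevin dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A two layer neural network of any width can be trained by running an infinite dimensional Langevin dynamics on the map that transports its neurons. The known guarantee for this algorithm is exponential in the inverse temperature $\beta$, and hence in the sample size. It is also the same for one neuron as for a continuum of them. We ask whether the dynamics profits from width at all. We show that it does, and that the relevant width is the degrees of freedom $N$ of the regularizing kernel. For convex losses and analytic activations, the worst case number of iterations is $\exp(\tilde\Theta(\beta/N))$, both for Sobolev kernels on an interval and for dyadic kernels of finite or infinite width. In the Bayesian scaling this can be as small as $\exp(\tilde\Theta(\sqrt n))$. No eigenbasis gives an essentially larger worst case spectral gap, while merely reordering a good eigenbasis makes the complexity almost exponential again.

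## 1 Introduction

Suzuki [14] proposed to regard neural network training as the estimation of a transportation map, which assigns a parameter to each neuron of a reference distribution $\rho_0$. The map is penalized by the norm of a reproducing kernel Hilbert space (RKHS) and is optimized by gradient Langevin dynamics in a function space. Discrete and continuous $\rho_0$ are handled by one theorem, and the invariant measure enjoys fast learning rates.

The computational side is much less understood. The convergence rates in [14] and in Muzellec et al. [10] are exponentially small in $\beta$, whereas the statistical results take $\beta$ of the order of the sample size $n$. Suzuki and Akiyama [15] note that the cost may therefore be exponential in $n$. Moreover, these rates do not depend on $\rho_0$. They leave open whether a wide network is any easier to train than a single neuron.

Width is known to help when the neurons are regularized *separately*. This is seen in the mean field Langevin dynamics [11, 5, 4], in posteriors with the neural tangent scaling [16], and in the decay of loss barriers with the width [6, 17, 9, 2]. These arguments rely on treating neurons one at a time. An RKHS penalty couples them, since a neuron cannot move without dragging its neighbors along.

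At low temperature, the spectral gap is governed by the deepest energy barrier [8]. Brooks and Di Gesù [3] prove a sharp infinite dimensional version for a fixed potential. In learning, however, the regularization parameter $\lambda$ vanishes as $\beta$ grows. The potential then changes with $\beta$, and the size of its barriers is itself unknown. Lower bounds for sampling with Gaussian process priors were obtained in [1], for different models and through an entropic mechanism.

**Our contribution:** We determine the exponent of the iteration complexity up to logarithmic factors. It is $\beta/N$, where $N$ is the degrees of freedom of the kernel at level $\lambda$. Thus a larger effective dimension makes this non-convex problem easier.

- **(upper bound)** We prove convergence within $\exp(\tilde O(\beta/N))$ iterations for analytic activations, and within $\exp(\tilde O(\beta/\sqrt N))$ iterations for all $C^2$ activations. To our knowledge, these are the first subexponential guarantees for this algorithm.
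- **(lower bound)** A noiseless one-neuron teacher already requires $\exp(\tilde\Omega(\beta/N))$ iterations, for every step size $\eta\le 1$.
- **(role of the eigenbasis)** The exponent $\beta/N$ of the spectral gap cannot be improved by any choice of $\rho_0$ and eigenbasis. On the other hand, the eigenvalues alone do not imply any power saving over $\beta$.

## 2 Problem setting and model: Degrees of freedom of a transportation map

We observe $(x_i,y_i)_{i=1}^n$ with $x_i\in\mathbb R^d$. Neurons are labelled by the points of a probability space $(\mathcal W,\rho_0)$. A map $Y\in\mathcal H=L_2(\rho_0;\mathbb R^p)$ defines a network and its training risk by
$$f_Y(x)=\int\phi(Y(u),x)\,d\rho_0(u),\qquad L(Y)=\frac1n\sum_{i=1}^n\ell(y_i,f_Y(x_i)).$$
As in [14], parameters are clipped coordinatewise by $\bar w=R\tanh(w/R)$ with $R\ge1$. We allow a fixed second layer, $\phi(w,x)=\sigma(\bar w^\top x)$, or a trained one, $\phi((a,w),x)=\bar a\,\sigma(\bar w^\top x)$. The norm of $\mathcal H$ is written $\|\cdot\|$.

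**The dynamics.** Let $(e_j)_{j\ge0}$ be an orthonormal basis of $L_2(\rho_0)$. Define $T_Ke_j=\mu_je_j$ and $A=\lambda T_K^{-1}$, acting coordinatewise. For $\gamma\ge0$, the map is parametrized as $Y=T_K^{\gamma/2}W$, and we put $\widehat{\mathcal L}(W)=L(T_K^{\gamma/2}W)$. The dynamics of [14] and its implicit Euler scheme are
$$dW_t=-(AW_t+\nabla\widehat{\mathcal L}(W_t))\,dt+\sqrt{2/\beta}\,d\xi_t,\tag{1}$$
$$W_{k+1}=S_\eta\big(W_k-\eta\nabla\widehat{\mathcal L}(W_k)+\sqrt{2\eta/\beta}\,\epsilon_k\big),\qquad S_\eta=(I+\eta A)^{-1}.\tag{2}$$
Here $\xi_t$ is a cylindrical Brownian motion and the $\epsilon_k$ are independent cylindrical standard Gaussians.

The invariant measure of (1) is $d\pi_\infty\propto e^{-\beta\widehat{\mathcal L}}d\nu_\beta$, where $\nu_\beta=\mathcal N(0,(\beta A)^{-1})$. Its *spectral gap* $\Lambda$ is the largest constant such that
$$\Lambda\,\mathrm{Var}_{\pi_\infty}(g)\le\beta^{-1}\int\|\nabla g\|^2d\pi_\infty$$
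for all bounded Lipschitz functions $g$ of finitely many coordinates.

Put $r=\gamma+1$. In terms of $Y$, the regularized objective is
$$U(Y)=L(Y)+\frac\lambda2\|Y\|_{\tilde K}^2,\qquad\|Y\|_{\tilde K}^2=\sum_j\mu_j^{-r}|\langle Y,e_j\rangle|^2.$$
The *degrees of freedom* are defined as in kernel ridge regression:
$$N=\sum_j\frac{\mu_j^r}{\mu_j^r+\lambda}.$$

**Two families of kernels.** Our main examples are the following.

- **Sobolev kernel.** Here $\rho_0$ is uniform on $[0,1]$, $e_0=1$, $e_j=\sqrt2\cos(\pi ju)$, $\mu_j=(1+\pi^2j^2)^{-1}$, and $\gamma$ is an integer. Then $\|\cdot\|_{\tilde K}$ is an $H^r$ norm. The width is $M=\infty$.
- **Dyadic kernel.** Here $\rho_0$ is uniform on $\{\pm1\}^{\log_2M}$, where the width $M$ is a power of two or $\infty$. The Walsh function $e_j$ is the product of the coordinates selected by the binary digits of $j$. We take $\mu_0=1$ and $\mu_j=4^{-l}$ for $2^{l-1}\le j<2^l$. Any real $\gamma\ge0$ is allowed.

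In both cases
$$N\asymp\min\{M,\lambda^{-1/(2r)}\}.\tag{3}$$
Only the measure space $(\mathcal W,\rho_0)$ enters the problem. The infinite width examples can therefore be carried to any atomless $\rho_0$ on $\mathbb R^d$ by a measure isomorphism.

## 3 Optimization error bound with subexponential complexity

The following conditions are in force throughout.

**Assumption 1.**

1. *(Eigenvalues)* $e_0=1$, $\;1=\mu_0\ge\mu_1\ge\dots>0$, and $\mu_j\le c_\mu(j+1)^{-2}$.
2. *(Model and loss)* $|x_i|\le D$ and $\sigma\in C^2(\mathbb R)$. Each $\ell(y_i,\cdot)$ is nonnegative, convex and $C^2$. The loss and its first two derivatives are bounded on bounded intervals, uniformly in the data.
3. *(Scaling)* $\beta\lambda\ge1$, and $\lambda\le\lambda_0$ for a sufficiently small constant $\lambda_0$.

The constants $c,C,\lambda_0$ depend only on $d,D,R,\sigma,\gamma,c_\mu$ and the bounds on $\ell$. We write $\kappa=\log(1/\lambda)$, and a tilde over $O,\Omega,\Theta$ hides powers of $\log\beta$.

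By condition 2, there is a constant $B\ge1$ such that $0\le L\le B$, $\|\nabla L\|\le B$, and $\nabla L$ is $B$-Lipschitz on $\mathcal H$. Conditions 1 and 3 give
$$1/2\le N\le C\lambda^{-1/(2r)}\le C\sqrt\beta,\qquad\kappa\le\log\beta.\tag{4}$$

**Theorem 1.** *Consider the Sobolev or the dyadic kernel. Put*
$$\Psi=C\frac\beta N\log^{d+3}\beta\ \ \text{ if $\sigma$ is real analytic},\qquad\Psi=C\frac\beta{\sqrt N}\log^{3/2}\beta\ \ \text{ otherwise}.$$
*Then $\Lambda\ge e^{-\Psi}$ for every data set. Moreover, let $\varphi:\mathcal H\to[-1,1]$ be $1$-Lipschitz, let $\|W_0\|\le1/\lambda$, and let $1/\eta$ and $k\eta$ be positive integers. Then*
$$\big|\mathrm E[\varphi(W_k)]-\mathrm E_{\pi_\infty}[\varphi]\big|\le\exp\big(C\beta^3-e^{-\Psi}k\eta\big)+C\beta^2k\eta^{5/4}.\tag{5}$$
*In particular, any accuracy $\varepsilon\in(0,1)$ is reached with $k\le\varepsilon^{-5}e^{C\Psi}$ for a suitable $\eta$.*

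The proof is in Appendix D. The training risk is bounded and Lipschitz, and so is the population risk when condition 2 holds almost surely. Hence (5) can replace the optimization error $\Xi_k$ in the generalization bounds of [14].

**Structure of the proof.** We use a single property of the kernel: an initial segment of the neurons can be overwritten by a constant at a small *additive* cost. Let $[z]_\tau=\max\{-\tau,\min\{z,\tau\}\}$.

**Assumption 2 (Overwriting at cost $\omega\ge\lambda$).** There are sets $\emptyset=\Omega_0\subset\dots\subset\Omega_I=\mathcal W$ with $0<\rho_0(\Omega_{i+1}\setminus\Omega_i)\le\omega$ and the following property. For every $i$, every $\tau\ge1$, every $v\in[-\tau,\tau]$ and every scalar map $Z$ with $\|Z\|_{\tilde K}\le\lambda^{-2}$, there is $Z'$ such that
$$\lambda\|Z'\|_{\tilde K}^2\le\lambda\|Z\|_{\tilde K}^2+\tau^2\omega,\qquad\rho_0\big([Z']_\tau\ne v\mathbf 1_{\Omega_i}+[Z]_\tau\mathbf 1_{\Omega_i^c}\big)\le\omega.$$

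**Lemma 1.** *Assumption 2 holds with $\omega=C/N$ for the dyadic kernel, and with $\omega=C\kappa/N$ for the Sobolev kernel.*

The proof is in Appendix A. A fixed cutoff function does not suffice in the Sobolev case, because $Z$ may be very large and we cannot afford to multiply its energy by a constant.

Define the *barrier* $\Delta$ as the infimum of all $\Delta'$ such that any two maps $Y,Y'$ of finite $\tilde K$-norm are joined by a polygonal path on which $U\le\max\{U(Y),U(Y')\}+\Delta'$. A straight segment shows that $\Delta\le B$.

**Proposition 1.** *Under Assumption 2, $\Delta\le C\kappa\sqrt\omega$. If $\sigma$ is real analytic, then $\Delta\le C\kappa^{d+2}\omega$.*

The proof is in Appendix B. It sweeps through the neurons and replaces those already visited by a step function with few steps and nearly the same output.

**Proposition 2.** *For any kernel satisfying Assumption 1, $\log(1/\Lambda)\le\beta\Delta+CN\log\beta$.*

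The proof is in Appendix C. The dimension thus enters twice. It costs an entropy term of order $N\log\beta$, and it lowers the energy term to about $\beta/N$. By (4), $N\le C\beta/N$, so the second effect decides the exponent.

## 4 Lower bound analysis

All lower bounds use $d=p=1$, the squared loss, and
$$\phi(w,x)=\sigma(\bar wx),\qquad\sigma(z)=\tfrac13(\cos z-\cos2z),\qquad R=4,\qquad x_i=1.\tag{6}$$
This activation is bounded, $1$-Lipschitz and analytic.

**A trap at constant risk.** The label $-1/2$ is produced by a single neuron, because $\sigma(0)=0$ and $\sigma(\pi)=-2/3$.

**Theorem 2.** *Consider (6) with $y_i=-1/2$, and a basis with $|e_j|\le\sqrt2$ for all $j$. Then $\mathrm E_{\pi_\infty}[\widehat{\mathcal L}]\le C\kappa\sqrt\lambda$. However, for $W_0=0$, every $\eta\in(0,1]$ and every $k$,*
$$P\Big(\min_{k'\le k}\widehat{\mathcal L}(W_{k'})<\tfrac15\Big)\le k\exp\Big(-\frac{c\beta}{N\sqrt\kappa}\Big).\tag{7}$$
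*Furthermore, the eigenfunctions of the dyadic kernel with $M=\infty$ can be reordered, keeping the eigenvalues, so that the right side of (7) may be replaced by $k\exp(-c\beta/\kappa^{3/2})$.*

The proof is in Appendix E.2. The last claim shows that an analysis based only on eigenvalues, such as that of [10, 14], cannot give a complexity $\exp(n^{1-c})$ when $\beta=\lambda^{-1}=n$. Combining Theorems 1 and 2 with (3) answers our question.

**Corollary 1.** *Let $\beta=\lambda^{-1}=n$ and $\tilde\alpha=1/(2(\gamma+1))$. For the Sobolev and dyadic kernels with analytic activations, the worst case iteration complexity of (2) is*
$$\exp\Big(\tilde\Theta\big(n^{1-\tilde\alpha}+n/M\big)\Big).$$
*More precisely, this many iterations bring the expected training risk within $1/n$ of its stationary value on every data set. In the example of Theorem 2, this many are needed to bring it within $1/10$, for every $\eta\le1$.*

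**Remark 1.** Adding neurons reduces the exponent until $M\approx n^{\tilde\alpha}$, and affects only logarithmic factors afterwards. At infinite width, $\beta/N$ is of the order of the reciprocal of the variance term $\lambda^{-\tilde\alpha}\beta^{-1}$ in the regression bound of [14]. Tuning that term to $\varepsilon$ therefore costs $\exp(\tilde\Theta(1/\varepsilon))$ iterations in the worst case.

**No eigenbasis mixes faster.** The next bound holds for arbitrary $\rho_0$ and arbitrary, possibly unbounded, eigenfunctions.

**Theorem 3.** *Consider (6) with $y_i=-1$ and any kernel satisfying Assumption 1. Suppose that $\beta\ge C(N\kappa)^2$, which is automatic if $\gamma>0$. Then*
$$\log(1/\Lambda)\ge\frac{c\beta}{N\kappa}.$$

The proof is in Appendix E.3. It rests on a rank argument: a $q$-dimensional family of maps cannot carry all neurons from one well to another unless, at some moment, a fraction of about $1/q$ of them is away from both wells. The two wells give the same predictions, so Theorem 3 concerns sampling, whereas Theorem 2 concerns the risk.

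## 5 Conclusion

The Langevin dynamics on transportation maps profits from width up to the degrees of freedom $N$ of its kernel. For Sobolev and dyadic kernels, its worst case complexity is $\exp(\tilde\Theta(\beta/N))$. Two cases remain unsettled. For non-analytic activations, our bounds leave a gap between $\beta/N$ and $\beta/\sqrt N$. We have also not verified Assumption 2 with small $\omega$ for isotropic Sobolev kernels on label spaces of dimension greater than one.

## References

[1] A. S. Bandeira, A. Maillard, R. Nickl, and S. Wang. On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. arXiv:2209.02001, 2022.

[2] S. Baturin. From approximation rates to loss-landscape barrier decay in shallow ReLU networks. arXiv:2602.17596, 2026.

[3] M. Brooks and G. Di Gesù. Eyring–Kramers asymptotics for infinite-dimensional stochastic gradient systems. arXiv:2606.16083, 2026.

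[4] S. Chewi, A. Nitanda, and M. S. Zhang. Uniform-in-$N$ log-Sobolev inequality for the mean-field Langevin dynamics with convex energy. Preprint, 2024.

[5] L. Chizat. Mean-field Langevin dynamics: Exponential convergence and annealing. arXiv:2202.01009, 2022.

[6] C. D. Freeman and J. Bruna. Topology and geometry of half-rectified network optimization. *ICLR*, 2017.

[7] N. Grunewald, F. Otto, C. Villani, and M. G. Westdickenberg. A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. *Ann. Inst. H. Poincaré Probab. Statist.*, 45, 2009.

[8] R. Holley, S. Kusuoka, and D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.*, 83, 1989.

[9] R. Kuditipudi et al. Explaining landscape connectivity of low-cost solutions for multilayer nets. *NeurIPS*, 2019.

[10] B. Muzellec, K. Sato, M. Massias, and T. Suzuki. Dimension-free convergence rates for gradient Langevin dynamics in RKHS. arXiv:2003.00306, 2020.

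[11] A. Nitanda, D. Wu, and T. Suzuki. Convex analysis of the mean field Langevin dynamics. *AISTATS*, 2022.

[12] L. E. Payne and H. F. Weinberger. An optimal Poincaré inequality for convex domains. *Arch. Rational Mech. Anal.*, 5, 1960.

[13] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[14] T. Suzuki. Generalization bound of globally optimal non-convex neural network training: Transportation map estimation by infinite dimensional Langevin dynamics. *NeurIPS*, 2020.

[15] T. Suzuki and S. Akiyama. Benefit of deep learning with non-convex noisy gradient descent: Provable excess risk bound and superiority to kernel methods. *ICLR*, 2021.

[16] N. Tiwary, M. Jhajharia, and A. Banerjee. Width improves posterior sampling in Bayesian neural networks. arXiv:2611.38578, 2026.

[17] L. Venturi, A. S. Bandeira, and J. Bruna. Spurious valleys in two-layer neural network optimization landscapes. arXiv:1802.06384, 2018.

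[18] F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields*, 109, 1997.

---

# Appendix

We abbreviate $[\,\cdot\,]_\tau$ to $[\,\cdot\,]$ and apply it coordinatewise.

## A Proof of Lemma 1

### A.1 Dyadic kernel

A cell of level $l$ is a set obtained by fixing the first $l$ coordinates. Expanding in Walsh functions gives
$$\|Z\|_{\tilde K}^2=\|Z\|^2+\sum_{0\le l<\log_2M}(4^{(l+1)r}-4^{lr})\sum_{Q\text{ of level }l}2^{-l}\,\mathrm{Var}(Z\mid Q).$$
Let $l_*$ be the largest integer with $2^{l_*}\le\min\{M,\lambda^{-1/(2r)}\}$. Let $\Omega_i$ be the union of the first $i$ cells of level $l_*$ in lexicographic order, and take $Z'=v\mathbf 1_{\Omega_i}+[Z]\mathbf 1_{\Omega_i^c}$.

On a cell contained in $\Omega_i$ or in $\Omega_i^c$, the variance does not increase. At each level $l<l_*$ at most one cell meets both sets, and there the variance of $Z'$ is at most $\tau^2$. No cell of level $l\ge l_*$ meets both. Also $\|Z'\|\le\tau$. Hence
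$$\lambda\|Z'\|_{\tilde K}^2\le\lambda\|Z\|_{\tilde K}^2+C\tau^2\lambda2^{(2r-1)l_*}\le\lambda\|Z\|_{\tilde K}^2+C\tau^22^{-l_*}.$$
The claim follows from (3). ∎

### A.2 Sobolev kernel

Put $\delta=\lambda^{1/(2r)}\asymp1/N$ and
$$\mathcal E(Z;I)=\lambda\sum_{i=0}^r\binom ri\int_I(Z^{(i)})^2.$$
The maps of finite $\tilde K$-norm are the functions in $H^r(0,1)$ whose odd derivatives of order less than $r$ vanish at both ends. For them, $\lambda\|Z\|_{\tilde K}^2=\mathcal E(Z;[0,1])$. Up to null sets, we take the $\Omega_i$ to be intervals $[0,t)$, with $t$ on a grid of mesh at most $\delta$. Fix such a $t$.

**Step 1: Points where $Z$ is small.** Let $u_0$ be the first point of $[t,1]$ with $|Z|\le\tau$. Let $u_{i+1}$ be the first such point of $[u_i+\delta,1]$, and stop when there is none. Call the components of $[t,1]\setminus\bigcup_i[u_i,u_i+\delta]$ *gaps*. By continuity, $[Z]$ is constant on each gap and equals $\tau$ or $-\tau$ there.

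Whenever both endpoints exist, put $I_j=[u_{jr},u_{(j+1)r}]$ and $\mathcal E_j=\mathcal E(Z;I_j)$.

**Step 2: Cost of a cutoff on $I_j$.** Let $h\in[\delta,1]$ be the length of $I_j$. Let $\chi_j$ be a fixed smooth increasing profile, rescaled so that it passes from $0$ to $1$ in the middle third of $I_j$.

The interval $I_j$ contains $r+1$ points that are $\delta$-separated and satisfy $|Z|\le\tau$. By the mean value theorem for divided differences, for each $i<r$ it contains a point where $|Z^{(i)}|\le C\tau\delta^{-i}$. Integrating successively from $i=r-1$ down to $i=0$, and using $h\ge\delta$, we get
$$\sup_{I_j}|Z^{(i)}|\le Ch^{r-1-i}\mathsf m\quad(i<r),\qquad\mathsf m=\tau\delta^{1-r}+h^{1/2}\|Z^{(r)}\|_{L_2(I_j)}.$$
Leibniz' rule then gives
$$\mathcal E(\chi_jZ;I_j)\le C\lambda\big(\|Z^{(r)}\|_{L_2(I_j)}^2+\mathsf m^2/h\big)\le C_1(\mathcal E_j+\tau^2\delta).\tag{8}$$

**Step 3: Where to cut.** We use a slicing argument of the kind familiar from the calculus of variations. Call $j$ *good* if $2C_1\mathcal E_j\le\delta+\sum_{i<j}\mathcal E_i$. Each index that is not good multiplies the running sum $\delta+\sum_{i<j}\mathcal E_i$ by at least $1+1/(2C_1)$. This sum lies between $\delta$ and $\delta+\lambda^{-3}$. So one of two cases occurs.

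- There is a good $j\le C\kappa$. Put $\chi=\chi_j$ and let $b$ be the right endpoint of $I_j$.
- There are at most $C\kappa$ points $u_i$ altogether. Put $\chi=0$ and $b=1$.

In both cases $[0,b]$ contains at most $C\kappa$ gaps and at most $C\kappa$ points $u_i$.

**Step 4: Construction of $Z'$.** Assign the value $v$ to $[0,t)$, and the value $[Z]$ to each gap in $[0,b]$. On each of these intervals that is longer than $2\delta$, multiply the value by a smooth $[0,1]$-valued bump. The bump vanishes near the endpoints, equals $1$ at distance at least $\delta$ from them, and has $i$-th derivative $O(\delta^{-i})$. Let $g$ be the sum of these functions, so that $\mathcal E(g;[0,1])\le C\tau^2\kappa\delta$. Define $Z'=\chi Z+g$.

Near each endpoint of $[0,1]$, $Z'$ coincides with $0$ or with $Z$, so it satisfies the boundary conditions. It equals $Z$ on $(b,1]$. On a gap, $\chi Z$ and $g$ have the same sign, so $[Z']=[Z]$ wherever the bump equals $1$. On $[0,t)$ we have $Z'=g$. Hence $[Z']$ has the required values outside a set of measure $C\kappa\delta$.

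Finally, (8) and the choice of $j$ give
$$\mathcal E(Z';[0,b])\le2\mathcal E(\chi Z;[0,b])+2\mathcal E(g;[0,b])\le\mathcal E(Z;[0,b])+C\tau^2\kappa\delta.\qquad∎$$

## B Proof of Proposition 1

Let $\varepsilon_m=1/m$ in general, and $\varepsilon_m=\exp(-cm^{1/d})$ for analytic $\sigma$. We show that, for every integer $m\ge1$,
$$\Delta\le C(m\kappa^2\omega+\varepsilon_m).\tag{9}$$
The two claims follow by taking $m=\lceil1/(\kappa\sqrt\omega)\rceil$ and $m=\lceil C\kappa^d\rceil$, and recalling that $\Delta\le B$ and $\lambda\le\omega$. We may assume $m\kappa^2\omega\le1$.

**Step 1: Reductions.** Since $\|Y\|\le\|Y\|_{\tilde K}$, we have $\frac d{ds}U(sY)\ge\|Y\|_{\tilde K}(\lambda s\|Y\|_{\tilde K}-B)$. Shrinking along rays, we may therefore assume that both endpoints have $\tilde K$-norm at most $B/\lambda$.

Take $\tau=R\kappa$, so that $|\phi(w,x_i)-\phi([w],x_i)|\le C\lambda$. For a probability measure $\rho$ on $[-\tau,\tau]^p$, let
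$$F(\rho)=\frac1n\sum_i\ell\Big(y_i,\int\phi(w,x_i)\,d\rho(w)\Big).$$
This functional is convex and Lipschitz in total variation, and $|L(Y)-F([Y]\sharp\rho_0)|\le C\lambda$.

Suppose that $[Y_1]=[Y_2]$ outside a set of measure $s$. The fibers of $[\,\cdot\,]$ are convex, so every map on the segment from $Y_1$ to $Y_2$ has the same truncation outside that set. The penalty is convex. Thus on the segment
$$U\le\max\{U(Y_1),U(Y_2)\}+C(s+\lambda).\tag{10}$$

**Step 2: Sparsification.** Let $s_i=\rho_0(\Omega_i)$, and let $\rho^i$ be the image of $\rho_0|_{\Omega_i^c}$ under $[Y]$. We claim that there is a measure $\alpha_i$ on $[-\tau,\tau]^p$, of mass $s_i$ and with at most $m$ atoms, such that
$$F(\alpha_i+\rho^i)\le F([Y]\sharp\rho_0)+C\varepsilon_m.\tag{11}$$

In general we use Maurey's argument [13]. Sample $m$ independent values of $[Y]$ on $\Omega_i$ and give each the mass $s_i/m$. Every output is then unbiased with variance at most $C/m$. Since $\ell''$ is bounded, (11) holds in expectation.

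If $\sigma$ is analytic, it is within $Ce^{-cq}$ of a polynomial of degree $q$ on the relevant bounded interval. So $\phi(w,\cdot)$ is within $Ce^{-cq}$ of a polynomial in $x$ whose $\binom{q+d}d$ coefficients are continuous in $w$. Carathéodory's theorem matches the mass and the integrals of these coefficients with $\binom{q+d}d+1$ atoms. This gives (11).

**Step 3: Realizing a list of atoms by a map.** Let $\Omega(t)$ be the largest $\Omega_i$ of measure at most $t$. Consider a list $\mathbf a=(a_j,v_j)_{j=1}^{2m}$ with $a_j\ge0$, $\sum_ja_j\le1$ and $v_j\in[-\tau,\tau]^p$. Put $t_j=a_1+\dots+a_j$. Let $G_{\mathbf a}$ equal $v_j$ on $\Omega(t_j)\setminus\Omega(t_{j-1})$, and equal $[Y]$ outside $\Omega(t_{2m})$.

Apply Assumption 2 to each coordinate of $Y$, overwriting $\Omega(t_j)$ by $v_j$ for $j=2m,\dots,1$ in this order. We obtain $Y_{\mathbf a}$ with
$$\lambda\|Y_{\mathbf a}\|_{\tilde K}^2\le\lambda\|Y\|_{\tilde K}^2+2mp\tau^2\omega,\qquad\rho_0([Y_{\mathbf a}]\ne G_{\mathbf a})\le2mp\omega.\tag{12}$$
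All intermediate squared norms are at most $B^2/\lambda^2+C/\lambda\le\lambda^{-4}$, so each application is permitted.

**Step 4: The path.** We alternate between two groups of atoms, as in connectivity proofs for finite networks [6, 9]. Store $\alpha_i$ in the first $m$ positions of a list when $i$ is even, and in the last $m$ positions when $i$ is odd. For $i=0,\dots,I-1$, run through the lists $\mathbf a=(1-\theta)\alpha_i+\theta\alpha_{i+1}$, with $\theta$ increasing from $0$ to $1$ in steps of at most $\omega$.

The law of $G_{\mathbf a}$ is within $Cm\omega$ in total variation of
$$(1-\theta)(\alpha_i+\rho^i)+\theta(\alpha_{i+1}+\rho^{i+1}).$$
Convexity of $F$, (11) and (12) therefore give $U(Y_{\mathbf a})\le U(Y)+C(m\kappa^2\omega+\varepsilon_m)$.

In one step each $t_j$ moves by at most $\omega$, so $G_{\mathbf a}$ changes on a set of measure at most $4m\omega$. When $i$ increases, $G_{\mathbf a}$ does not change, since positions of zero weight have no effect. By (10), the segments between consecutive maps obey the same bound on $U$.

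This path starts at $Y$ and ends at a realization of the probability measure $\alpha_I$. Construct $\alpha_I'$ from $Y'$ in the same way. Join the two ends through the lists $(1-\theta)\alpha_I+\theta\alpha_I'$. These have total mass one, so we may realize them by overwriting the zero map. Convexity of $F$ and (10)–(12) apply again, and (9) follows. ∎

## C Proof of Proposition 2

We combine a two-scale decomposition [7] with the path argument of [8], keeping track of the dimension.

**Step 1: Truncation.** Let $\Pi_J$ project onto the modes $j<J$. If $\mathcal H$ is finite dimensional, no truncation is needed. Since $|L(Y)-L(\Pi_JY)|\le B\mu_J^{r/2}\|Y-\Pi_JY\|_{\tilde K}$, we have
$$U(\Pi_JY)\le U(Y)+B^2\mu_J^r/(2\lambda).$$
Hence for large $J$ the barrier within $\Pi_J\mathcal H$ is less than $\Delta+1/\beta$. We prove the bound for the Gibbs measure $\pi^J$ on this space. It passes to $\pi_\infty$ because $e^{-\beta\widehat{\mathcal L}(\Pi_JW)}\to e^{-\beta\widehat{\mathcal L}(W)}$ boundedly.

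In the coordinates $z=(\beta\lambda)^{1/2}T_K^{-1/2}W$, the measure $\pi^J$ has the potential $H(z)=\beta U(Y)=|z|^2/2+\Phi(z)$, where
$$0\le\Phi\le B\beta,\qquad|\nabla\Phi|\le B\sqrt{\beta/\lambda}\le B\beta,\qquad-\tfrac B\lambda T_K^r\preceq\nabla^2\Phi\preceq\tfrac B\lambda T_K^r.$$
Also $|\nabla_zg|^2\le(\beta\lambda)^{-1}\|\nabla_Wg\|^2$. It thus suffices to bound the Poincaré constant in the $z$ coordinates by $\exp(\beta\Delta+CN\log\beta)$.

**Step 2: Integrating out the high modes.** Write $z=(z_1,z_2)$, where $z_1\in\mathbb R^q$ contains the modes with $\mu_j^r>\lambda/(2B)$. Then $q\le CN$. The restriction $\mathsf G$ of $\frac B\lambda T_K^r$ to the other modes satisfies $\mathsf G\preceq\frac12I$ and $\mathrm{Tr}\,\mathsf G\le CN$.

The marginal $\bar\pi$ of $z_1$ has the potential $\bar H(z_1)=|z_1|^2/2+\bar\Phi(z_1)$, where $\bar\Phi=-\log\mathrm E_{z_2\sim\mathcal N(0,I)}e^{-\Phi}$. Both $\bar\Phi$ and $|\nabla\bar\Phi|$ lie in $[0,B\beta]$. The Hessian of $H$ in $z_2$ lies between $I-\mathsf G$ and $I+\mathsf G$. Comparison with Gaussian integrals around the minimizer therefore gives
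$$\big|\bar H(z_1)-\min_{z_2}H(z_1,z_2)\big|\le\mathrm{Tr}\,\mathsf G.$$
Lift two points of $\mathbb R^q$ to the corresponding minimizers, join these by a path, and project it back. Along the projected path, $\bar H$ exceeds the larger of its endpoint values by at most $E=\beta\Delta+CN$.

Given $z_1$, the law of $z_2$ is $\frac12$-strongly log-concave and has Poincaré constant at most $2$. For $\bar g=\mathrm E[g\mid z_1]$ we have
$$\nabla\bar g=\mathrm E[\nabla_1g\mid z_1]-\mathrm{Cov}(g,\nabla_1\Phi\mid z_1).$$
Since $\nabla\Phi$ is $B\beta$-Lipschitz, the conditional Poincaré inequality yields $|\nabla\bar g|^2\le C\beta^2\,\mathrm E[|\nabla g|^2\mid z_1]$. Decomposing the variance, we obtain for the Poincaré constants
$$C_P(\pi^J)\le2+C\beta^2C_P(\bar\pi).\tag{13}$$

**Step 3: The tail of $\bar\pi$.** From now on $z\in\mathbb R^q$. Integration by parts gives
$$\int(z\cdot\nabla\bar H-q)g^2d\bar\pi=2\int g\,z\cdot\nabla g\,d\bar\pi\le\int\big(\tfrac14|z|^2g^2+4|\nabla g|^2\big)d\bar\pi.$$
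Moreover, $z\cdot\nabla\bar H\ge\frac34|z|^2-B^2\beta^2$. With $\varrho^2=2(B^2\beta^2+q+1)$, it follows that
$$\int g^2d\bar\pi\le4\int|\nabla g|^2d\bar\pi+\frac{\varrho^2}2\int_{|z|\le\varrho}g^2d\bar\pi.\tag{14}$$

**Step 4: The bulk of $\bar\pi$.** Let $z^*$ minimize $\bar H$. Each $z$ with $|z|\le\varrho$ is joined to $z^*$ by a path on which $\bar H\le\bar H(z)+E$. Since $\bar\Phi\ge0$ and $E\le C\beta$, all these paths stay in a centered ball of radius $C\beta$.

Put $h=1/\beta$, and choose a maximal $h$-separated subset $\mathcal X\ni z^*$ of this ball. Then $|\mathcal X|\le(C\beta^2)^q$. Also $\bar H$ oscillates by at most $C$ on each ball $\mathsf B(x,3h)$ with $x\in\mathcal X$. Subtract a constant from $g$ so that its Lebesgue mean on $\mathsf B(z^*,h)$ is zero.

Suppose that $x_0\in\mathcal X$ and that $\mathsf B(x_0,h)$ meets $\{|z|\le\varrho\}$. Following a path to $z^*$ gives distinct points $x_0,\dots,x_l=z^*$ of $\mathcal X$ such that $|x_i-x_{i+1}|\le2h$ and $\bar H\le\bar H(x_0)+E+C$ on every $\mathsf B(x_i,3h)$.

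Let $g_i$ be the Lebesgue mean of $g$ on $\mathsf B(x_i,h)$. The uniform measure on a convex set has Poincaré constant at most $\mathrm{diam}^2/\pi^2$ [12]. Hence
$$\mathrm{vol}(\mathsf B(0,h))\,|g_i-g_{i+1}|^2\le C\int_{\mathsf B(x_i,3h)}|\nabla g|^2dz.$$
Telescoping and the Cauchy–Schwarz inequality give
$$\int_{\mathsf B(x_0,h)}g^2dz\le C|\mathcal X|\sum_i\int_{\mathsf B(x_i,3h)}|\nabla g|^2dz.$$
Multiplying by $e^{-\bar H(x_0)}$ and summing over $x_0$, we obtain
$$\int_{|z|\le\varrho}g^2d\bar\pi\le C|\mathcal X|^3e^E\int|\nabla g|^2d\bar\pi.$$
Together with (13) and (14), this proves the proposition. ∎

## D Proof of Theorem 1

Lemma 1, Propositions 1 and 2, and (4) give $\Lambda\ge e^{-\Psi}$. By Appendix C, the same bound holds for $\pi^J$ when $J$ is large. We prove (5) for the dynamics projected onto $\Pi_J\mathcal H$, with constants independent of $J$. This suffices, because $\pi^J\to\pi_\infty$ weakly and, for fixed $k$, the projected iterates converge almost surely to $W_k$.

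Let $X_t$ solve (1) and let $\mathsf P_t$ be its semigroup. We have $A\succeq\lambda I$ and $\|\nabla\widehat{\mathcal L}\|\le B$. The variation of constants formula therefore bounds the second moments of $X_t$, of $W_k$ and of $\pi^J$ by $C/\lambda^2\le C\beta^2$, uniformly in time.

**Step 1: Continuous time.** The potential has Hessian at least $-BI$. Wang's Harnack inequality [18] then states that, for bounded $g$,
$$(\mathsf P_1g(x))^2\le\mathsf P_1(g^2)(y)\exp\Big(\frac{B\beta\|x-y\|^2}{1-e^{-2B}}\Big).\tag{15}$$
Divide by the exponential, integrate in $y$ against $\pi^J$, and apply Jensen's inequality. This gives $|\mathsf P_1g(W_0)|\le e^{C\beta^3}\|g\|_{L_2(\pi^J)}$. Taking $g=\mathsf P_{t-1}\varphi-\mathrm E_{\pi^J}[\varphi]$, we get
$$|\mathsf P_t\varphi(W_0)-\mathrm E_{\pi^J}[\varphi]|\le\exp(C\beta^3-e^{-\Psi}t)\qquad(t\ge1).\tag{16}$$

Inequality (15) also bounds the Rényi divergence of order two between $\mathsf P_1(x,\cdot)$ and $\mathsf P_1(y,\cdot)$ by $C\beta\|x-y\|^2$. By Pinsker's inequality, $\mathsf P_t\varphi$ is $C\sqrt\beta$-Lipschitz for every integer $t\ge1$. For $t=0$ this holds by assumption.

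**Step 2: Discretization over unit time.** Start both processes at $x$ and drive them by the same noise. Their variation of constants formulas differ in two ways: $e^{-sA}$ is replaced by $S_\eta^{\lceil s/\eta\rceil}$, and the drift is frozen at grid times.

For $a>0$, let $E_a(s)$ denote either $e^{-sa}-(1+\eta a)^{-\lceil s/\eta\rceil}$, or $e^{-sa}-e^{-(s+s')a}$ with $0\le s'\le\eta$. In both cases $|E_a(s)|\le\min\{C\eta/s,(1+sa)^{-1}\}$. Consequently
$$\int_0^1\sup_a|E_a|\,ds\le C\eta\log\frac e\eta,\qquad\sum_j\int_0^1E_{\lambda/\mu_j}^2\,ds\le C\sum_j\min\Big\{\eta,\frac{\mu_j}\lambda\Big\}\le C\sqrt{\frac\eta\lambda}.$$
Itô's isometry now gives, for $s\in[k\eta,(k+1)\eta]\cap[0,1]$,
$$\mathrm E\|X_s-X_{k\eta}\|\le C\|x\|/(k+1)+C(\eta/\lambda)^{1/4}.$$
For $d_k=\mathrm E\|W_k-X_{k\eta}\|$ and $1\le k\le1/\eta$, the same estimates yield
$$d_k\le C\|x\|/k+C(1+\|x\|)(\eta/\lambda)^{1/4}+B\eta\sum_{i<k}d_i.$$
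By Gronwall's inequality, $d_{1/\eta}\le C(1+\|x\|)(\eta/\lambda)^{1/4}$.

**Step 3: Telescoping.** Let $\widehat{\mathsf P}$ be the kernel of $1/\eta$ steps of (2), and let $t=k\eta$. Then
$$\widehat{\mathsf P}^t-\mathsf P_t=\sum_{i<t}\widehat{\mathsf P}^i(\widehat{\mathsf P}-\mathsf P_1)\mathsf P_{t-1-i}.$$
Apply this to $\varphi$ and evaluate at $W_0$. By Steps 1 and 2 and the moment bound, each term is at most $C\sqrt\beta\cdot\beta\cdot(\eta\beta)^{1/4}\le C\beta^2\eta^{1/4}$ in absolute value. Together with (16), this proves (5).

For the last claim, take $t=\lceil e^\Psi(C\beta^3+\log(2/\varepsilon))\rceil$ and $1/\eta=\lceil(2C\beta^2t/\varepsilon)^4\rceil$. ∎

## E Proofs of the lower bounds

Write $\psi(w)=\sigma(\bar w)$, and let $\tilde\nu$ be the law of $Y=T_K^{\gamma/2}W$ under $\nu_\beta$. Its coordinates are independent, with variances $\mu_j^r/(\beta\lambda)$. Put $\zeta_j=1+\lambda\mu_j^{-r}$, so that $\sum_j\zeta_j^{-1}=N$.

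### E.1 A small ball estimate

**Lemma 2.** *For a constant map $w$, the ball $\mathcal B_w=\{\|Y-w\|^2\le2N/\beta\}$ satisfies $-\log\tilde\nu(\mathcal B_w)\le C(\beta\lambda w^2+N\kappa)$.*

*Proof.* Let $\nu'$ be the Gaussian measure with mean $w$ and coordinate variances $1/(\beta\zeta_j)$. Markov's inequality gives $\nu'(\mathcal B_w)\ge1/2$. By data processing,
$$\tfrac12\log\frac1{\tilde\nu(\mathcal B_w)}-\log2\le\mathrm{KL}(\nu'\|\tilde\nu)\le\tfrac12\beta\lambda w^2+\tfrac12\sum_j\log(1+\mu_j^r/\lambda).$$
To conclude, use $\log(1+x)\le C\kappa x/(1+x)$ for $0\le x\le1/\lambda$. ∎

### E.2 Proof of Theorem 2

Here $L(Y)=(\frac12+\int\psi(Y)d\rho_0)^2$. Choose $w^\circ$ with $\psi(w^\circ)=-1/2$, so that $L(Y)\le C\|Y-w^\circ\|^2$. Jensen's inequality and Lemma 2 give
$$\beta\,\mathrm E_{\pi_\infty}[\widehat{\mathcal L}]\le-\log\int e^{-\beta L}d\tilde\nu\le C(\beta\lambda+N\kappa).$$
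The first claim follows from (4) and $\beta\lambda\ge1$.

Next define
$$\|h\|_\lambda^2=\sum_j\zeta_j\langle h,e_j\rangle^2,\qquad\Gamma=\sup_{h\ne0}\|h\|_{L_6}/\|h\|_\lambda.$$
Constant maps show that $\Gamma\ge2^{-1/2}$. The Cauchy–Schwarz inequality gives $\|h\|_\infty^2\le2N\|h\|_\lambda^2$. Since $\|h\|_{L_6}^3\le\|h\|_\infty^2\|h\|$, we have $\Gamma^3\le2N$. We will prove (7) with $\Gamma^3$ in place of $N$.

**Step 1: Linearization.** The function $\psi$ is even, has bounded derivatives, and satisfies $\psi(0)=0$ and $\psi''(0)=1$. Hence
$$\nabla L(Y)=\Big(1+2\int\psi(Y)d\rho_0\Big)\psi'(Y)=Y+\mathcal R(Y),\qquad\|\mathcal R(Y)\|\le C\|Y\|_{L_6}^3.$$
Put $s_j=(1+\eta\lambda/\mu_j)^{-1}$ and $\theta_j=\eta s_j(\mu_j^\gamma+\lambda/\mu_j)\in(0,1]$. For $Y_k=T_K^{\gamma/2}W_k$, mode $j$ of (2) reads
$$Y_{k+1,j}=(1-\theta_j)Y_{k,j}-\frac{\theta_j}{\zeta_j}\mathcal R(Y_k)_j+\sqrt{\frac{2s_j\theta_j}{\beta\zeta_j}}\,\epsilon_{k,j}.$$
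Let $X_k$ solve the same recursion without $\mathcal R$, starting from $0$. Its coordinates are independent centered Gaussians with variances at most $2/(\beta\zeta_j)$.

**Step 2: The nonlinear part.** We have
$$\zeta_j^{1/2}(Y_k-X_k)_j=-\zeta_j^{-1/2}\sum_{i<k}\theta_j(1-\theta_j)^{k-1-i}\mathcal R(Y_i)_j.$$
Group the modes according to $\mu_j\in(2^{-l-1},2^{-l}]$. Within a group, the $\theta_j$ are at most a constant times their minimum $\theta$. Thus $\theta_j(1-\theta_j)^i\le C\theta(1-\theta)^i$, and the right side has sum $C$ over $i\ge0$.

By the triangle inequality, group $l$ contributes at most $C(1+\lambda2^{lr})^{-1}\max_{i<k}\|\mathcal R(Y_i)\|^2$ to $\|Y_k-X_k\|_\lambda^2$. Summing over $l$, we get
$$\|Y_k-X_k\|_{L_6}\le C_2\Gamma\sqrt\kappa\,\max_{i<k}\|Y_i\|_{L_6}^3.$$
Put $b^2=1/(8C_2\Gamma\sqrt\kappa)$. If $\|X_i\|_{L_6}\le b$ for all $i\le k$, induction gives $\|Y_i\|_{L_6}\le2b$ for all $i\le k$. In that case $|\int\psi(Y_i)d\rho_0|\le C/\sqrt\kappa$, so $L(Y_i)\ge1/5$ when $\lambda_0$ is small.

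**Step 3: The Gaussian part.** The pointwise variance of $X_i$ is at most $4N/\beta$, so $\mathrm E\|X_i\|_{L_6}\le C\sqrt{N/\beta}$. This is at most $b/2$, because
$$N\Gamma\sqrt\kappa/\beta\le CN^{4/3}\lambda\sqrt\kappa\le C\lambda^{1/3}\sqrt\kappa.$$
As a function of the standardized coordinates of $X_i$, the norm $\|X_i\|_{L_6}$ is $\Gamma\sqrt{2/\beta}$-Lipschitz. Gaussian concentration gives
$$P(\|X_i\|_{L_6}>b)\le\exp\Big(-\frac{\beta b^2}{16\Gamma^2}\Big)=\exp\Big(-\frac{c\beta}{\Gamma^3\sqrt\kappa}\Big).$$
A union bound over $1\le i\le k$ proves (7).

**Step 4: Reordering.** Keep $e_0=1$. Place the Walsh functions of degree at least two at the indices $1,2,4,8,\dots$, and those of degree one at the remaining indices.

Split $h=h_1+h_2$, where $h_1$ is the part of degree one. Khintchine's inequality gives $\|h_1\|_{L_6}\le C\|h\|$. Also
$$\|h_2\|_\infty^2\le\|h\|_\lambda^2\sum_{j\in\{0,1,2,4,\dots\}}\zeta_j^{-1}\le C\kappa\|h\|_\lambda^2.$$
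Hence $\Gamma^3\le C\kappa$, which proves the last claim. ∎

### E.3 Proof of Theorem 3

We have $\sigma(z)+\frac23=\frac13(1+\cos z)(3-2\cos z)$. So $V=\psi+\frac23$ is nonnegative and bounded away from zero at infinity. Its only zeros are the nondegenerate minima $\pm w^*$, where $\bar w^*=\pi$. In particular $w^*>1$. Define the $1$-Lipschitz functional
$$\mathsf d(Y)=\big\|\min\{1,\big||Y|-w^*\big|\}\big\|.$$
Since $L(Y)=(\frac13+\int V(Y)d\rho_0)^2$, there is $c_1\in(0,\frac14]$ such that
$$c_1\mathsf d(Y)^2\le L(Y)-\tfrac19\le C\|Y-w^*\|^2.\tag{17}$$

**Lemma 3.** *Let $\mathcal V\subset L_2(\rho_0)$ be a $q$-dimensional subspace containing the constants. Every continuous path in $\mathcal V$ from $w^*$ to $-w^*$ contains a point with $\mathsf d^2\ge c/(q\log(2q))$.*

*Proof.* Choose an integer $m$ with $q\le m\le Cq\log(2q)$ and $(2m)^{2q}<2^m$. Suppose that $\mathsf d(Y_t)^2\le1/(32m)$ along the whole path. Fix representatives of a basis of $\mathcal V$. Then $t\mapsto Y_t(u)$ is continuous, and it has a first zero $t(u)$.

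Draw $u_1,\dots,u_{4m}$ independently from $\rho_0$, and put $Q_{ij}=Y_{t(u_i)}(u_j)$. This matrix has zero diagonal and rank at most $q$. For $i\ne j$, the point $u_j$ is independent of $t(u_i)$. Taking expectations shows that, for some draw,
$$\sum_{i\ne j}\min\{1,(|Q_{ij}|-w^*)^2\}\le\frac{16m^2}{32m}=\frac m2.$$
At most $m/2$ of these terms equal $1$. Deleting one index for each of them, we find a $2m\times2m$ principal submatrix $Q'$ with no such term. Its sign matrix $\Sigma$ has zero diagonal and entries $\pm1$ elsewhere, and $\|\Sigma-Q'/w^*\|_F^2\le m/2$.

We now use a standard parity argument. Modulo two, $\Sigma$ equals $\mathbf 1\mathbf 1^\top-I$, whose determinant $1-2m$ is odd. Hence $|\det\Sigma|\ge1$.

On the other hand, the $q$ largest singular values of $\Sigma$ are at most $2m$. Since $Q'$ has rank at most $q$, the squares of the others sum to at most $m/2$. The arithmetic–geometric mean inequality gives
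$$(\det\Sigma)^2\le(2m)^{2q}\Big(\frac{m/2}{2m-q}\Big)^{2m-q}\le(2m)^{2q}2^{-m}<1,$$
a contradiction. ∎

*Proof of Theorem 3.* Let $\Pi$ project onto $\mathcal V=\mathrm{span}\{e_j:\mu_j^r\ge\lambda\}$, which has dimension at most $2N$. Put $\varepsilon=c/(N\kappa)$. Let $\mathcal O$ be the component of $\{x\in\mathcal V:\mathsf d(x)^2<\varepsilon\}$ containing $w^*$. By Lemma 3, $\mathcal O$ and $-\mathcal O$ are different components. Define
$$g(W)=\min\Big\{\frac{\sqrt\varepsilon}2,\ \sqrt\varepsilon-\mathsf d(\Pi Y)\Big\}\,(\mathbf 1_{\mathcal O}-\mathbf 1_{-\mathcal O})(\Pi Y),\qquad Y=T_K^{\gamma/2}W.$$
This function is bounded, $1$-Lipschitz and odd. Since $\pi_\infty$ is symmetric, it has mean zero.

The gradient of $g$ vanishes unless $\mathsf d(\Pi Y)^2\ge\varepsilon/4$. In that case $\mathsf d(Y)^2\ge\varepsilon/8-\|Y-\Pi Y\|^2$. By (17),
$$\int\|\nabla g\|^2e^{-\beta(\widehat{\mathcal L}-1/9)}d\nu_\beta\le e^{-c_1\beta\varepsilon/8}\prod_{\mu_j^r<\lambda}\Big(1-\frac{2c_1\mu_j^r}\lambda\Big)^{-1/2}\le e^{-c_1\beta\varepsilon/8+N}.$$

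The hypothesis on $\beta$ gives $2N/\beta\le\varepsilon/4$, so $g^2=\varepsilon/4$ when $Y\in\mathcal B_{w^*}$. By (17) and Lemma 2,
$$\int g^2e^{-\beta(\widehat{\mathcal L}-1/9)}d\nu_\beta\ge\frac\varepsilon4\,e^{-C(\beta\lambda+N\kappa)}.$$

Dividing the two estimates, we obtain
$$\Lambda\le\frac4{\beta\varepsilon}\exp\big(-c_1\beta\varepsilon/8+C\beta\lambda+CN\kappa\big).$$
Here $\lambda/\varepsilon\le C\kappa\sqrt\lambda$ is small. Also $N\kappa/(\beta\varepsilon)$ is small, because $\beta\ge C(N\kappa)^2$. Therefore $\Lambda\le\exp(-c\beta/(N\kappa))$.

Finally, if $\gamma>0$, then (4) gives $(N\kappa)^2/\beta\le C\kappa^2\lambda^{1-1/r}$. The hypothesis on $\beta$ thus holds once $\lambda_0$ is small. ∎
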